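# A Short Proof of the Testability of Instrumental Variables in Additive Nonlinear, Non-Constant Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Guo, Li, Huang, Zeng, Geng and Xie on testing a single instrumental variable. It says that, under completeness, a valid instrument satisfies the Auxiliary-based Independence Test (AIT) condition, while an invalid one violates it if a certain density is non-degenerate. We prove the full theorem in a few lines, using only elementary probability and calculus. The first half rests on the known observation that the structural error is itself the auxiliary variable. The second half follows from a cross-product identity for four small squares. The proof needs no integral equation, no marginal or conditional density, and no separability theorem. It also extends to covariates. Three analytic examples show what each assumption contributes.

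**Keywords:** instrumental variable; testability; completeness; cross-product ratio

## 1 Introduction

Instrumental variables (IVs) make it possible to learn the effect of a treatment $X$ on an outcome $Y$ when the two share unmeasured causes $\mathbf U$. A candidate $Z$ is a valid IV if it meets three requirements: ($\mathcal C1$) it influences $X$ (*relevance*); ($\mathcal C2$) it is independent of $\mathbf U$ (*exogeneity*); and ($\mathcal C3$) it acts on $Y$ only through $X$ (*exclusion restriction*). The last two cannot be checked directly, so one looks for their observable consequences.

For discrete treatments, such consequences take the form of inequalities (Pearl, 1995; Kitagawa, 2015). For continuous treatments, further structure is needed (Gunsilius, 2021), such as linearity with non-Gaussian noise (Silva and Shimizu, 2017; Xie et al., 2022).

Guo et al. (2024) study the Additive Nonlinear, Non-Constant Effects (ANINCE) model. Their AIT condition asks that the residual of the nonparametric IV regression be independent of $Z$. Their main result is their Theorem 3, which contains their Theorem 1. Its proof identifies the causal function through an integral equation and then appeals to a theorem of Lin (1997) on Hessians of separable functions. Guo et al. (2026) use the same two ingredients, identification and separability, for sets of IVs.

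The closest earlier work is that of Babii and Florens (2017, Proposition 2). Assuming that the IV regression has a unique solution, they show that a model has a separable representation exactly when its residual is independent of the instrument. Our proof of the first half is their argument, with the uniqueness step of Newey and Powell (2003), and we claim no novelty for it. For the second half we draw on Holland and Wang (1987), who view the mixed derivative of a log-density as a continuous version of the cross-product ratio of a $2\times2$ table.

The core of the original proof is already short, so the gain here is modest and lies in the ingredients that are removed. Our contributions are as follows:

1. We give a self-contained proof of the main theorem of Guo et al. (2024), at full strength (Theorem 2).
2. We show that the proof needs fewer hypotheses than the theorem states. Completeness serves only to make the auxiliary variable unique. The second half uses neither the causal model nor the invalidity of $Z$.
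3. We give examples showing that neither assumption can be deleted and that the second half is not vacuous. One of them also shows that their separate theorem on linear models needs an extra hypothesis.

Section 2 fixes the model. Section 3 contains the proof and compares it with the original. Section 4 treats covariates, Section 5 presents the examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $A\perp\!\!\!\perp B$ for independence. Functions are measurable, and equalities between random variables hold almost surely. Conditional expectations are taken only of integrable variables. The partial derivatives of $p(a,z)$ are written $p_a$, $p_z$ and $p_{az}$.

### 2.2 Additive Nonlinear, Non-Constant Effects Model

The ANINCE model is

$$
\begin{aligned}
\mathbf U&=\boldsymbol\varepsilon_U, & Z&=\varphi_Z(\mathbf U)+\varepsilon_Z,\\
X&=g(Z)+\varphi_X(\mathbf U)+\varepsilon_X,\qquad & Y&=f(X,Z)+\varphi_Y(\mathbf U)+\varepsilon_Y,
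\end{aligned}
\tag{1}
$$

with mutually independent noise terms and centered variables. We call $e:=\varphi_Y(\mathbf U)+\varepsilon_Y$ the *structural error*. As in Guo et al. (2024), a valid IV satisfies

$$
Z=\varepsilon_Z,\qquad Y=f(X)+e,\qquad \mathbb E[e]=0. \tag{2}
$$

They also require the functions in (1) to be smooth and $f$ to lie in a compact class. We use neither requirement.

**Assumption 1 (Completeness).** If $\psi(X)$ is integrable and $\mathbb E[\psi(X)\mid Z]=0$, then $\psi(X)=0$.

## 3 AIT Condition and a Short Proof of Its Implications

We first treat valid IVs, then derive the identity that handles invalid ones, and finally combine the two.

### 3.1 AIT Condition for Valid IVs

**Definition 1 (AIT Condition; Guo et al., 2024).** An *auxiliary variable* is a random variable $\mathcal A=Y-h(X)$ with $h\neq0$ and $\mathbb E[\mathcal A\mid Z]=0$. The *AIT condition* is the statement $\mathcal A\perp\!\!\!\perp Z$. It counts as violated if no auxiliary variable exists.

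The definition leaves a choice of $h$. Our conclusions hold for every choice.

**Theorem 1 (Necessity).** *Consider an ANINCE model in which $X$, $Y$ and $Z$ are correlated and $Z$ is a valid IV. Then $e$ is an auxiliary variable and $e\perp\!\!\!\perp Z$. Under Assumption 1, every auxiliary variable equals $e$.*

**Proof.** Since $e$ is a function of $(\boldsymbol\varepsilon_U,\varepsilon_Y)$ and $Z=\varepsilon_Z$, we have $e\perp\!\!\!\perp Z$, and so $\mathbb E[e\mid Z]=0$. Also $f(X)$ is not almost surely zero, for otherwise $Y=e$ would be uncorrelated with $Z$. Thus $e=Y-f(X)$ is an auxiliary variable. The difference of two auxiliary variables is an integrable function of $X$ with conditional mean zero given $Z$, so it vanishes under Assumption 1. ∎

In particular, a valid IV is independent of *some* auxiliary variable whether or not completeness holds.

### 3.2 AIT Condition for Invalid IVs

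The following is Assumption 3 of Guo et al. (2024).

**Assumption 2 (Distributional Non-degeneracy).** The pair $(\mathcal A,Z)$ has a $C^2$ density $p$, and $\partial_a\partial_z\log p\neq0$ on a set of positive Lebesgue measure.

Independence forces every $2\times2$ table of joint probabilities to have equal cross-products. We apply this to a table with very small cells.

**Proposition 1 (Cross-Product Identity).** *Let $A$ and $Z$ be independent real random variables whose joint density $p$ is $C^2$ on an open rectangle $R$. Then $p\,p_{az}=p_a\,p_z$ on $R$.*

**Proof.** For $r>0$ put

$$
q_r(a,z)=\frac{\mathbb P(|A-a|\le r,\ |Z-z|\le r)}{4r^2}.
$$

By independence, $q_r$ is a function of $a$ times a function of $z$. Hence $q_r(a,z)\,q_r(a',z')=q_r(a,z')\,q_r(a',z)$. Since $p$ is continuous on $R$, we have $q_r\to p$ there as $r\to0$. Therefore

$$
p(a,z)\,p(a',z')=p(a,z')\,p(a',z)\qquad\text{for all }(a,z),(a',z')\in R. \tag{3}
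$$

Apply $\partial_a\partial_z$ to (3) and then set $(a',z')=(a,z)$. ∎

The conclusion is the classical differential equation for functions of product form, usually attributed to d'Alembert.

### 3.3 Necessary and Sufficient Conditions

We can now prove Theorem 3 of Guo et al. (2024).

**Theorem 2 (Necessary and Sufficient Conditions for IV).** *Consider an ANINCE model in which $X$, $Y$ and $Z$ are correlated and Assumption 1 holds.*

1. *If $Z$ is a valid IV, the AIT condition is satisfied.*
2. *If $Z$ is an invalid IV and Assumption 2 holds, the AIT condition is violated.*

**Proof.** Part 1 is contained in Theorem 1. For part 2, there is nothing to prove if no auxiliary variable exists. Otherwise, let $\mathcal A$ be any auxiliary variable satisfying Assumption 2. At some point we then have $p>0$ and

$$
0\neq\partial_a\partial_z\log p=\frac{p\,p_{az}-p_a\,p_z}{p^2}.
$$

By Proposition 1, $\mathcal A$ and $Z$ are dependent. ∎

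This completes the proof of the main theorem. Table 1 compares it with the original.

| Step | Guo et al. (2024) | This paper |
|---|---|---|
| Existence of $h$ | Integral equation in the conditional density of $X$ given $Z$ | $e$ is exhibited |
| Uniqueness of $h$ | Subtraction and completeness | The same |
| $e\perp\!\!\!\perp Z$ | Disjoint groups of noise terms | The same |
| Form of $\mathcal A$ for an invalid IV | Structural equations and a bias function | Not needed |
| Dependence | Marginal densities, their logarithms, and Lin's theorem | Identity (3) |

*Table 1: The ingredients of the two proofs.*

**Remark 1.** The proof settles two points that the original leaves implicit. It checks the requirement $h\ne0$. It also gives (3) at every point, whereas independence yields the factorization into marginal densities only almost everywhere.

**Remark 2.** Part 2 uses neither Assumption 1, nor model (1), nor the invalidity of $Z$. It needs smoothness only near one point at which the mixed derivative is nonzero.

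The reason is that Assumption 2 is close to the conclusion. Suppose that $p$ is positive and $C^2$ on $\mathbb R^2$ and that Assumption 2 fails. By continuity, $\partial_a\partial_z\log p\equiv0$. Integrating twice gives $\log p=u(a)+v(z)$, which is independence. For such densities, Assumption 2 is therefore *equivalent* to the violation of the AIT condition.

## 4 AIT Condition with Covariates

Guo et al. (2024) also allow $g$ and $f$ to depend on covariates $\mathbf W$, which are generated from their own independent noise $\boldsymbol\varepsilon_W$. A valid IV then satisfies

$$
Z=t_Z(\mathbf W)+\varepsilon_Z,\qquad Y=f(X,\mathbf W)+e,\qquad \mathbb E[e]=0.
$$

Auxiliary variables and completeness are defined as before, with $(X,\mathbf W)$ in place of $X$ and $(Z,\mathbf W)$ in place of $Z$. Their Corollary 1 needs no new argument.

**Corollary 1 (Necessity with Covariates).** *In this model, suppose that $Z$ is a valid IV, that $Y$ and $Z$ are correlated, and that completeness holds. Then $e$ is the only auxiliary variable. It is independent of $(Z,\mathbf W)$, and hence of $Z-\mathbb E[Z\mid\mathbf W]$.*

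**Proof.** The pair $(Z,\mathbf W)$ is a function of $(\varepsilon_Z,\boldsymbol\varepsilon_W)$, so it is independent of $e$. The rest of the proof of Theorem 1 applies with the two substitutions above. ∎

## 5 Analytic Examples

This section is not needed for Theorem 2. In each example the noise terms are independent and $X$, $Y$, $Z$ are positively correlated. The calculations are in Appendix A.

**Example 1 (Completeness Cannot Be Deleted).** Let $U,\varepsilon_X,\varepsilon_Y$ be standard normal, let $Z$ be uniform on $\{-1,1\}$, and put

$$
X=Z+U+\varepsilon_X,\qquad Y=X+U+\varepsilon_Y.
$$

Then $Z$ is valid. However, $h(x)=x^2+x-3$ gives an auxiliary variable with

$$
\operatorname{Var}(\mathcal A\mid Z)=8Z^2-4Z+10, \tag{4}
$$

so this $\mathcal A$ depends on $Z$.

**Example 2 (An Invalid IV That Is Detected).** In Example 1, take $Z$ standard normal and add the direct effect $Z^2-1$ to $Y$. The exclusion restriction now fails. The same $h$ gives an auxiliary variable that obeys (4), and Assumptions 1 and 2 both hold.

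**Example 3 (Non-degeneracy Cannot Be Deleted).** Let $U$ be uniform on $[-1,1]$, let $\varepsilon_Z,\varepsilon_X,\varepsilon_Y$ be standard normal, and put

$$
Z=U+\varepsilon_Z,\qquad X=Z+U+\varepsilon_X,\qquad Y=X+Z+U+\varepsilon_Y.
$$

Here $Z$ violates both $\mathcal C2$ and $\mathcal C3$, and Assumption 1 holds. The unique auxiliary variable is $Y-2X=\varepsilon_Y-\varepsilon_X$, which is independent of $Z$.

**Remark 3.** Example 3 is a linear model in which a non-Gaussian confounder causes $Z$, yet the AIT condition holds. It therefore contradicts Proposition 2 and Theorem 2 of Guo et al. (2024) as stated. Their proof takes the coefficients of $\varepsilon_U$ and $\varepsilon_Z$ in $\mathcal A$ to be nonzero, and here both vanish. Those two results need a faithfulness-type hypothesis that excludes such cancellations (compare Silva and Shimizu, 2017). Their main theorem is unaffected.

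## 6 Conclusions

We proved the main theorem on the AIT condition from two elementary facts. For a valid IV, the structural error is an auxiliary variable, and completeness makes it the only one. For any independent pair with a smooth density, the cross-product identity rules out non-degeneracy. We did not consider the finite-sample test. In view of Remark 2, a useful next step would be to replace Assumption 2 by conditions on the structural functions themselves.

## Appendix A. Verification of the Examples

### A.1 The Auxiliary Variable in Examples 1 and 2

Since $Z^2=1$ in Example 1, both examples satisfy $Y=X+(Z^2-1)+U+\varepsilon_Y$. Put $\delta=U+\varepsilon_X\sim\mathcal N(0,2)$, so that $X=Z+\delta$. Then

$$
\mathcal A=Y-h(X)=\big[(1-2Z)U-2Z\varepsilon_X+\varepsilon_Y\big]-\big[\delta^2-2\big].
$$

Given $Z$, both brackets have mean zero. They are also conditionally uncorrelated, because odd moments of a centered Gaussian vector vanish. Their conditional variances are $(1-2Z)^2+4Z^2+1$ and $8$, which gives (4).

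### A.2 Non-degeneracy in Example 2

Let $\phi$ be the standard normal density. The density of $(\mathcal A,Z)$ is

$$
p(a,z)=\phi(z)\,\mathbb E\big[\phi(a-U+2z\delta+\delta^2-2)\big].
$$

It is positive. It is also smooth, because the derivatives of $\phi$ are bounded and $\delta$ has all moments. By (4), $\mathcal A$ and $Z$ are dependent, so Assumption 2 holds by Remark 2.

### A.3 Completeness in Examples 2 and 3

In both examples, $Z=cX+N$ with $c\ne0$ and $N$ Gaussian and independent of $X$.

- In Example 2, take $c=1/3$. Then $N$ and $X$ are jointly Gaussian and uncorrelated.
- In Example 3, take $c=1/2$. Then $N=(\varepsilon_Z-\varepsilon_X)/2$ is independent of $X=2U+(\varepsilon_Z+\varepsilon_X)$.

We now use the standard Fourier argument. If $\mathbb E[\psi(X)\mid Z]=0$, then for every real $t$,

$$
0=\mathbb E[\psi(X)\exp(itZ)]=\mathbb E[\psi(X)\exp(itcX)]\;\mathbb E[\exp(itN)].
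$$

The last factor never vanishes. Hence the finite signed measure $\psi\,dP_X$ has zero Fourier transform, and $\psi(X)=0$.
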